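\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cqa}[1]{\mathsf{CERTAINTY}(#1)}
\newcommand{\ssd}{\mathit{SymStratDatalog}}
\newcommand{\ssdmin}{\ssd^{\min}}
\newcommand{\STCC}{\mathsf{STC{+}C}}
\newcommand{\LREC}{\mathsf{LREC}_{=}}
\newcommand{\cL}{\mathbf{L}}
\newcommand{\cNL}{\mathbf{NL}}
\newcommand{\cP}{\mathbf{P}}
\newcommand{\ccoNP}{\mathbf{coNP}}
\newcommand{\CSP}{\mathsf{CSP}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pin}{\mathsf{pin}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\indeg}{\mathsf{in}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}

\title{Symmetric Stratified Datalog and Logspace Recursion\\ Cannot Express Directed Reachability without an Order}
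\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric stratified Datalog is a logspace query language that has been used as a rewriting target in consistent query answering. We prove, with no complexity assumption, that it cannot express directed reachability on unordered databases. The same holds for symmetric transitive closure logic with counting, and for the stronger logspace logic $\LREC$. On ordered databases, each of these statements would be equivalent to $\cL\neq\cNL$. The proof also shows that Savitch's algorithm is optimal, up to a constant factor in the exponent, among switching networks that are invariant under permutations of the vertices: such networks need $n^{\Theta(\log n)}$ nodes for directed reachability, even if negated literals are allowed. For consistent query answering under primary keys, we obtain an unconditional dichotomy for path queries with self-joins: either there is a first-order rewriting, or there is no order-free rewriting in any of the three languages.
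\end{abstract}

\section{Motivation}\label{sec:motivation}

Let $q$ be a Boolean query. The problem $\cqa{q}$ receives a database that may violate its primary keys, and asks whether $q$ holds in all maximal consistent subsets, called \emph{repairs}. A sentence that defines this problem is a \emph{consistent rewriting} of $q$. Koutris and Wijsen~\cite{KW19} proved that if $q$ is a self-join-free conjunctive query, then $\cqa{q}$ is $\ccoNP$-complete or $q$ has a consistent rewriting in $\ssdmin$. This language is symmetric Datalog with stratified negation ($\ssd$), extended with an operator that selects a minimum with respect to an order on the constants. Its queries can be evaluated in logarithmic space.

Koutris and Wijsen asked how their result extends to self-joins. It later turned out that $\cqa{q}$ is $\cNL$-complete for a query as simple as $\{R(\underline{x},y),R(\underline{y},z),X(\underline{z},w)\}$~\cite{KOW21}. One therefore expects that symmetric recursion is too weak for self-joins. For $\ssdmin$, this expectation is the conjecture $\cL\neq\cNL$ itself. Indeed, taking the minimum of every pair of constants defines a linear order, and with an order the language expresses all logspace queries~\cite{Imm87,ELT07}.

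Without $\min$, which serves in~\cite{KW19} only to name connected components, we face a basic question about query languages:
\begin{quote}
\emph{Can directed reachability be expressed by nesting undirected reachability, negation, and counting?}
\end{quote}
Egri, Larose, and Tesson~\cite{ELT08} showed that a single stratum of symmetric Datalog does not suffice. Their theorem does not cover programs that compute the components of one graph of tuples, negate the result, and use it to define the next graph.

We answer the question in the negative. The answer extends to symmetric transitive closure logic with counting ($\STCC$), and to the logic $\LREC$ of Grohe, Gru{\ss}ien, Hernich, and Laubner~\cite{GGHL13}. The latter adds a resource-bounded recursion operator, and captures $\cL$ on trees and on interval graphs. Here and below, \emph{reachability} asks whether a directed graph has a path from a vertex $s$ to a vertex $t$, and no logic has access to an order on the vertices.

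\begin{theorem}\label{the:intro}
Reachability is not definable in $\LREC$, even on acyclic graphs. Hence it is definable neither in $\STCC$ nor in $\ssd$.
\end{theorem}

Our second result is quantitative. Savitch's algorithm~\cite{Sav70} gives a first-order sentence of quantifier rank $\lceil\log_2N\rceil$ for reachability on $N$ vertices. We show that counting and symmetric closure save at most a constant factor in rank (Theorem~\ref{the:rank}). The same argument applies to switching networks, the standard nonuniform model of deterministic space.

\begin{theorem}\label{the:networkintro}
The smallest switching network for reachability that is invariant under all permutations of the $n$ vertices other than $s$ and $t$ has $n^{\Theta(\log n)}$ nodes. Negated literals are allowed.
\end{theorem}

Invariant \emph{directed} networks, which model nondeterministic space, need only $n+2$ nodes. Theorem~\ref{the:networkintro} is thus a tight separation of the permutation-invariant analogues of $\cL$ and $\cNL$.

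Finally, we return to consistent query answering. Among path queries, symmetric recursion provides no rewriting that first-order logic does not already provide.

\begin{theorem}\label{the:pathintro}
Every path query either has a consistent first-order rewriting, or has no consistent rewriting in $\LREC$, and hence none in $\ssd$.
\end{theorem}

\myparagraph{Organization}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and definitions. Section~\ref{sec:guide} states the main theorem and outlines its proof. Section~\ref{sec:towers} constructs the hard instances and introduces the invariant that we maintain. Section~\ref{sec:mixers} treats symmetric closure and derives the quantitative bounds. Section~\ref{sec:ladders} treats recursion and proves the main theorem. Section~\ref{sec:applications} contains the applications. The longer proofs are given in full in the appendix.

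\section{Related Work}\label{sec:related}

Consistent query answering originates in~\cite{ABC99}. For primary keys, self-join-free conjunctive queries were classified in~\cite{KW17,KW19}. With self-joins, classifications are known for path queries~\cite{KOW21} and rooted tree queries~\cite{KOW24}, among others. Their hardness results exclude logspace rewritings under complexity assumptions. Figueira et al.~\cite{FPSS23} prove unconditional lower bounds for a particular family of fixpoint algorithms.

On unordered structures, Gr\"adel and McColm separated deterministic from unrestricted transitive closure~\cite{GM95} and proved hierarchy theorems for nested closures~\cite{GM96}. Symmetric Datalog was introduced in~\cite{ELT07}, and the lower bound of~\cite{ELT08} is the closest predecessor of Theorem~\ref{the:intro}. Grohe et al.\ showed that their recursion operator alone cannot define undirected reachability~\cite[Theorem~5.1]{GGHL13}; the logic $\LREC$ combines it with symmetric closure. Dawar and Santos~\cite{DS22} proved that the $\cP$-complete path systems problem is not definable in $\LREC$, so that $\LREC$ does not contain least fixpoint logic. Theorem~\ref{the:intro} strengthens this conclusion: $\LREC$ does not even contain monadic linear Datalog. We know of no earlier proof of Theorem~\ref{the:intro} for any of its three languages.

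Potechin~\cite{Pot17} proved the bound $n^{\Omega(\log n)}$ for \emph{monotone} switching networks, which need not be invariant. That result and Theorem~\ref{the:networkintro} are incomparable. Invariant circuits were related to logics by Anderson and Dawar~\cite{AD17}, and He and Rossman~\cite{HR23} proved lower bounds for invariant formulas.

We borrow several ideas. Nested constructions are a standard way to defeat nested operators, as in~\cite{GM96}. Supports come from~\cite{BGS99,AD17}. Using large in-degrees to exhaust the recursion budget is an idea of~\cite{GGHL13,DS22}, and moving a twist away from the pebbles goes back at least to~\cite{CFI92}. The new ingredients are the invariant of Section~\ref{sec:towers}, the constant-size gadget of Section~\ref{sec:mixers}, and the alternation of two gadgets in Section~\ref{sec:ladders}.

\section{Preliminaries}\label{sec:prelim}

All structures are finite. A database is a structure whose universe is its active domain. A \emph{graph} is a structure $(V,E,s,t)$ with a binary relation $E$ and distinct constants $s,t$.

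\myparagraph{Counting}
On a structure with $N$ elements, formulas have \emph{element variables} and \emph{number variables}, the latter ranging over $\{0,\dots,N\}$. A tuple $\vec r$ of $c$ numbers encodes, in base $N+1$, an integer $\langle\vec r\rangle<(N+1)^c$. First-order logic with counting has Boolean connectives, quantifiers of both sorts, and formulas stating that exactly $\langle\vec r\rangle$ values of a tuple $\vec u$ satisfy $\varphi$. We allow arbitrary built-in relations on numbers, which may depend on $N$. This only strengthens our lower bounds. The values of a tuple $\vec u$ are called \emph{states}. A state consists of some numbers and some elements, and we call the elements its \emph{pebbles}.

\myparagraph{Symmetric closure}
Let $\vec u,\vec v$ be tuples of the same sorts. The logic $\STCC$ has, for each formula $\varphi(\vec u,\vec v)$, a formula stating that two states are related by the least equivalence relation that contains $\varphi$. Other free variables of $\varphi$ act as parameters. Atomic formulas have \emph{rank}~$0$, and a Boolean combination has the largest rank of its parts. Quantifying, counting, or taking a closure over a tuple $\vec u$ adds the number of element variables in $\vec u$.

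\myparagraph{Symmetric stratified Datalog}
A stratified program belongs to $\ssd$ if every rule body contains at most one atom whose predicate is defined in the same stratum, and exchanging that atom with the head always gives another rule of the program~\cite{KW19}. Such a program can be translated into $\STCC$, one stratum at a time. Form an undirected graph on the potential facts of the stratum and one extra node, using numbers to encode predicate names. Applicable instances of recursive rules join two facts, and applicable instances of the other rules join a fact to the extra node. The derived facts are those in the component of the extra node.

\myparagraph{Limited recursion}
The logic $\LREC$~\cite{GGHL13} has a further operator, which takes three formulas $\varphi_{=}(\vec u,\vec v)$, $\varphi_E(\vec u,\vec v)$, and $\varphi_C(\vec u,\vec r)$, possibly with parameters. Let $\sim$ be the least equivalence relation on states that contains $\varphi_{=}$. The \emph{recursion graph} has the classes of $\sim$ as nodes, and an edge $[a]\to[b]$ whenever $\varphi_E(a,b)$ holds. Let $\indeg(A)$ be the in-degree of a class $A$, and let
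\[
\lab(A)=\{\langle\vec r\rangle\mid\varphi_C(a,\vec r)\text{ holds for some }a\in A\}.
\]
For a \emph{budget} $\ell\geq0$, the truth value $X(A,\ell)$ is defined by
\begin{equation}\label{eq:rec}
X(A,\ell)\iff \ell>0\ \text{ and }\
\Bigl|\Bigl\{B \Bigm| A\to B\text{ and }X\Bigl(B,\Bigl\lfloor\tfrac{\ell-1}{\indeg(B)}\Bigr\rfloor\Bigr)\Bigr\}\Bigr|\in\lab(A).
\end{equation}
The new formula states $X([a],\langle\vec r\,'\rangle)$ for a state $a$ and a tuple $\vec r\,'$ of numbers. All operators can be nested freely. With the usual arithmetic in place of arbitrary numerical relations, $\LREC$ has logspace data complexity~\cite{GGHL13,Rei08}.

\myparagraph{Interpretations}
An \emph{interpretation} maps a graph to a structure whose universe is a subset of $\{1,\dots,c\}\times V^d$, for fixed $c,d$, with universe and relations given by first-order formulas without order. An $\LREC$ sentence about the image can be translated into one about the graph. Replace variables by tuples, relativize them to the defined universe and number range, and use numerical relations to convert between encodings of integers.

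\myparagraph{Switching networks}
Consider graphs on the vertex set $\{s,t\}\cup[n]$. A \emph{switching network} is an undirected multigraph with two distinguished nodes. Each edge is labeled with $\mathit{true}$ or with a literal $E(u,v)$ or $\neg E(u,v)$. The network accepts a graph if the edges with true labels connect the distinguished nodes. It is \emph{invariant} if, for every permutation $\sigma$ of $[n]$, some permutation of the nodes fixes the distinguished nodes and sends each edge with label $\lambda$ to an edge with label $\sigma\lambda$.

\section{The Main Theorem and an Outline of Its Proof}\label{sec:guide}

Theorem~\ref{the:intro} follows from the next statement.

\begin{theorem}[Main Theorem]\label{the:main}
For every $\LREC$ sentence $\varphi$ about graphs, there are acyclic graphs $G^0$ and $G^1$ on the same vertex set such that
\begin{itemize}
\item $t$ is reachable from $s$ in $G^1$ but not in $G^0$; and
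\item $G^0\models\varphi$ if and only if $G^1\models\varphi$.
\end{itemize}
\end{theorem}

The two graphs are built by substitution. A gadget of level~$0$ is an edge (value~$1$) or a non-edge (value~$0$). A gadget of level $h+1$ has several layers of vertices, and \emph{every} pair of vertices in consecutive layers is joined by a gadget of level~$h$. Its value is $1$ if the subgadgets of value~$1$ contain a path through all layers.

We call a formula \emph{$h$-blind} if it does not notice a change in the value of a level-$h$ gadget that contains none of its pebbles. Atomic formulas are $1$-blind. We show that each operator raises the level of blindness by a bounded amount. A sentence has no pebbles, so if there are enough levels, it cannot notice the value of the whole graph.

Counting over one variable costs one level. The new pebble inspects a single subgadget, and we arrange that both values of a gadget use equally many subgadgets of each value.

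Symmetric closure over $k$ pebbles costs $k$ levels. By induction, a walk through states can learn the value of a subgadget only by moving all $k$ pebbles into it. At that moment it remembers no other vertex of the enclosing gadget. It therefore behaves like one pebble that moves from edge to edge. Now suppose that it can step from an edge $(u,v)$ to an edge $(v,w)$. Since steps are reversible, it can step back to any edge $(u',v)$, and so it has forgotten $u$. A gadget called the \emph{mixer} turns this observation into a proof.

Mixers alone do not defeat limited recursion, which can afford to try all paths through a small gadget. We use a second gadget, the \emph{ladder}, which is long and very wide. If the recursion graph is blind to the subgadgets of a ladder, then a step that forgets a vertex of the ladder enters a node of very large in-degree. The budget pays for only a bounded number of such steps, too few to follow the ladder from end to end. A later symmetric closure could follow it, and this is why we alternate mixers and ladders.

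\section{Towers and Blindness}\label{sec:towers}

\begin{definition}\label{def:frame}
A \emph{frame} has disjoint nonempty \emph{layers} $V_0,\dots,V_{m+1}$, where $m\geq1$ and $V_0,V_{m+1}$ are singletons. The layers $V_1,\dots,V_m$ are \emph{inner}. \emph{Band} $i$ is the set $V_{i-1}\times V_i$, and its elements are \emph{slots}. A \emph{pattern} assigns a bit to every slot. A frame comes with two patterns $\beta^0,\beta^1$ such that
\begin{enumerate}
\item the slots with bit $1$ under $\beta^b$ contain a directed path from $V_0$ to $V_{m+1}$ if and only if $b=1$; and
\item in each band, $\beta^0$ and $\beta^1$ assign bit $1$ to equally many slots.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:tower}
A \emph{tower} of height $H\geq1$ is given by a frame for each level $1,\dots,H$. It determines a tree of \emph{places}, each with two \emph{terminals}. The root has level $H$ and terminals $s,t$. A place of level $h\geq1$ \emph{owns} a fresh copy of the inner layers of frame~$h$, and uses its terminals as the two outer layers. For every slot $(u,v)$, it has a child of level $h-1$ with terminals $u,v$. We identify the child with the slot.

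The set $V$ consists of $s$, $t$, all owned vertices, and possibly some padding vertices. A vertex is \emph{inside} a place $p$ if it is owned by $p$ or by a descendant of $p$. In particular, the terminals of $p$ are not inside $p$.
\end{definition}

\myparagraph{Fillings}
A \emph{filling} $f$ assigns a bit to each place of level~$0$. The graph $G(f)$ on $V$ has an edge $(u,v)$ for each such place with terminals $u,v$ and bit~$1$. A place of level~$0$ is \emph{standard of value $b$} if its bit is $b$. A higher place is standard of value $b$ if each child $e$ is standard of value $\beta^b(e)$. Let $\F_h$ be the set of fillings in which all places of level $h$ are standard, with arbitrary values. Then
\[
\F_0\supseteq\F_1\supseteq\dots\supseteq\F_H=\{f^0,f^1\},
\]
where $f^b$ gives the root value $b$.

Every $G(f)$ is acyclic. A path can enter the inside of a place only from its first terminal, and can leave only through the second. By induction on the level, the edges of a standard place contain a path between its terminals exactly if its value is~$1$. Thus $t$ is reachable from $s$ in $G(f^1)$ but not in $G(f^0)$.

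When a place $p$ of positive level and the filling outside $p$ are fixed, we write $f_\beta$ for the filling in which each child $e$ of $p$ is standard of value $\beta(e)$. Here $\beta$ can be any pattern.

\myparagraph{Symmetries}
Let $\pi$ permute each layer owned by $p$. We extend $\pi$ to $V$ by carrying the inside of each child $(u,v)$ to the identical inside of the child $(\pi u,\pi v)$, and by fixing all vertices not inside $p$. We call $\pi$ a \emph{symmetry at $p$}. It also acts on fillings, with $G(\pi f)=\pi G(f)$ and $\pi f_\beta=f_{\pi\beta}$.

\begin{definition}\label{def:blind}
Let $Q(f,c,\vec x)$ be a function of a filling $f$, an argument $c$ from an arbitrary finite set, and a tuple $\vec x$ of vertices. Its values can be arbitrary. We say that $Q$ is \emph{$h$-blind} if
\begin{enumerate}
\item $Q(\pi f,c,\pi\vec x)=Q(f,c,\vec x)$ for every symmetry $\pi$ at any place; and
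\item $Q(f,c,\vec x)=Q(f',c,\vec x)$ whenever $f,f'\in\F_h$ differ only in the value of one place of level $h$, and no entry of $\vec x$ is inside that place.
\end{enumerate}
\end{definition}

A formula defines such a function by evaluation in $G(f)$, where $c$ collects its number variables. The first condition then holds by isomorphism invariance. From now on, a state may have any such argument $c$ in place of its numbers; symmetries act only on its pebbles. The following facts will be used without comment.
\begin{itemize}
\item Atomic formulas are $1$-blind, because every edge contributed by a place of level~$1$ has an endpoint inside that place.
\item For $h<H$, an $h$-blind function is $(h+1)$-blind: change the children one at a time.
\item A pointwise combination of $h$-blind functions is $h$-blind. This covers Boolean connectives, as well as quantification and counting over numbers.
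\end{itemize}

\begin{lemma}\label{lem:count}
Let $h<H$. If $Q(f,c,\vec x,y)$ is $h$-blind, then the multiset $\{\!\{Q(f,c,\vec x,y)\mid y\in V\}\!\}$ is an $(h+1)$-blind function of $(f,c,\vec x)$.
\end{lemma}
\begin{proof}
Invariance under symmetries is clear. Let $p$ have level $h+1$, with no entry of $\vec x$ inside $p$. Fix a filling in $\F_{h+1}$ outside $p$. We compare $f_{\beta^0}$ and $f_{\beta^1}$.

If $y$ is inside no child of $p$, then $Q$ has the same value in both fillings. The vertices $y$ inside a child $e$ contribute, in $f_\beta$, a multiset $M(e,\beta(e))$ that does not depend on the other bits of $\beta$. Symmetries at $p$ fix $\vec x$ and are transitive on each band. Hence $M(e,b)$ depends only on $b$ and the band of $e$. By the second condition in Definition~\ref{def:frame}, the total contributions are equal.
\end{proof}

By iteration, quantifying, counting, or summing over states with $k$ pebbles costs at most $k$ levels.

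\section{Mixers}\label{sec:mixers}

This section introduces a frame of constant size that neutralizes one pebble of a symmetric closure.

\begin{definition}\label{def:mixer}
The \emph{mixer} has inner layers $V_1=\{x,x'\}$, $V_4=\{y,y'\}$, and two disjoint copies $V_2,V_3$ of $\mathbb{Z}_6$. Outside band~$3$, its two patterns agree, and the slots with bit~$1$ are:
\begin{itemize}
\item the slot from $V_0$ to $x$, and the slot from $y$ to $V_5$;
\item in band $2$, the slot $(x,0)$ and the slots $(x',i)$ with $i\neq0$; and
\item in band $4$, the slot $(0,y)$ and the slots $(j,y')$ with $j\neq0$.
\end{itemize}
In band $3$, we let $\beta^1(i,j)=1$ if $j-i\in\{0,1,2\}$, and $\beta^0(i,j)=1$ if $j-i\in\{3,4,5\}$. All other bits are~$0$.
\end{definition}

A path through the mixer exists exactly if the slot $(0,0)$ of band~$3$ has bit~$1$. So the mixer is a frame. It has $16$ inner vertices and $64$ slots.

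\subsection{Symmetric Closure on Mixers}

We first consider a walk that remembers a single slot. A \emph{slot system} has a finite set of \emph{kinds}. A kind is either \emph{free}, or has a band and a bit. For a pattern $\beta$ of the mixer, the undirected graph $\Gamma(\beta)$ has a \emph{free node} $[\kappa,\emptyset]$ for each free kind $\kappa$. For every other kind $\kappa$, it has a node $[\kappa,e]$ for each slot $e$ in the band of $\kappa$ such that $\beta(e)$ is the bit of $\kappa$. Adjacency of $[\kappa,e]$ and $[\kappa',e']$ is decided by a rule, the same for all $\beta$, that sees only $\kappa$, $\kappa'$, and the set of inner layers in which $e$ and $e'$ have a common endpoint.

\begin{lemma}\label{lem:slot}
In every slot system, two free nodes are connected in $\Gamma(\beta^0)$ if and only if they are connected in $\Gamma(\beta^1)$.
\end{lemma}

The next lemma follows by induction on the number of pebbles. Both proofs are in Appendix~\ref{app:mixers}.

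\begin{lemma}\label{lem:closure}
Assume that levels $h+1,\dots,h+k$ are mixers. Let $R$ be an $h$-blind binary relation, possibly with parameters, on states with at most $k$ pebbles. Then the least equivalence relation containing $R$ is $(h+k)$-blind.
\end{lemma}

\subsection{Tight Bounds for Symmetric Closure}

A tower of $H$ mixers has $16(64^H-1)/63$ owned vertices. Since this is only singly exponential in $H$, we obtain bounds that match Savitch's algorithm.

\begin{theorem}\label{the:rank}
Every $\STCC$ sentence that defines reachability on acyclic graphs with $N$ vertices has rank at least $\lfloor\frac16\log_2N\rfloor$.
\end{theorem}
\begin{proof}
Let $H=\lfloor\log_{64}N\rfloor$; we may assume $H\geq1$. Take a tower of $H$ mixers, padded to $N$ vertices. By Lemmas~\ref{lem:count} and~\ref{lem:closure}, a formula of rank $\rho<H$ is $(\rho+1)$-blind. A sentence of rank less than $H$ thus has the same truth value in $G(f^0)$ and $G(f^1)$.
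\end{proof}

\begin{theorem}\label{the:network}
For $n\geq64^3$, every invariant switching network for reachability on $\{s,t\}\cup[n]$ has at least $\binom{n}{\lfloor\log_{64}n\rfloor-2}$ nodes.
\end{theorem}

The proof, in Appendix~\ref{app:mixers}, describes each node of a smaller network by a state with few pebbles. For the upper bound in Theorem~\ref{the:networkintro}, unfold Savitch's recursion
\[
P_{i+1}(u,v)=\bigvee_z\bigl(P_i(u,z)\land P_i(z,v)\bigr)
\]
to depth $\lceil\log_2(n+1)\rceil$, where $P_0(u,v)$ is $\mathit{true}$ if $u=v$ and is $E(u,v)$ otherwise. Parallel composition for $\lor$ and series composition for $\land$ give an invariant network with $n^{O(\log n)}$ nodes.

\section{Ladders}\label{sec:ladders}

\begin{definition}\label{def:ladder}
The \emph{ladder} of length $m\geq2$ and width $w\geq2$ has inner layers $V_i=\{v_{i,1},\dots,v_{i,w}\}$ for $1\leq i\leq m$. The vertices $v_{i,1}$ and $v_{i,2}$ are \emph{rail vertices}. The pattern $\gamma_0$ assigns bit~$1$ exactly to the slot from $V_0$ to $v_{1,1}$, the slot from $v_{m,1}$ to $V_{m+1}$, and the slots $(v_{i,1},v_{i+1,1})$ and $(v_{i,2},v_{i+1,2})$ for $1\leq i<m$. For $1\leq i<m$, the pattern $\gamma_i$ is the same, except that the two rails cross between $V_i$ and $V_{i+1}$. We put $\beta^1=\gamma_0$ and $\beta^0=\gamma_1$.
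\end{definition}

The ladder is a frame. The vertices off the rails serve to create large in-degrees in the recursion graph.

\begin{lemma}\label{lem:recursion}
Let $k,\tau\geq1$. Assume that levels $g+1,\dots,g+4k$ are mixers, and that level $g+4k+1$ is a ladder with
\[
m\geq2(2k+1)^{(2k+1)(\tau+1)}\quad\text{and}\quad w>6k.
\]
Let $D=(w-2k)/(2k)$. Consider a limited recursion on states with at most $k$ pebbles, whose three formulas are $g$-blind. For budgets $\ell<D^\tau$, the value $X([a],\ell)$ is a $(g+4k+1)$-blind function of $a$, $\ell$, and the parameters.
\end{lemma}

The proof is in Appendix~\ref{app:ladders}. Its main point is that a class of states, although it may spread over the whole ladder, has a support of at most $2k$ ladder vertices. A step that drops a vertex from the support divides the budget by at least $D$. Note that the required length $m$ does not depend on the width $w$. We can now prove the main theorem.

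\begin{proof}[Proof of Theorem~\ref{the:main}]
Let $r$ be the depth of the syntax tree of $\varphi$, where atomic formulas have depth~$0$. Let $k\geq1$ bound the number of element variables in each tuple $\vec u$ over which $\varphi$ quantifies, counts, closes, or recurses. Let $c\geq1$ bound the length of the tuples that encode budgets. Put
\[
M=4k+1,\qquad \tau=c(2r+3),\qquad m=2(2k+1)^{(2k+1)(\tau+1)}.
\]
Take the tower of height $H=(r+1)M$, without padding, in which the levels divisible by $M$ are ladders of length $m$ and width $w$, and all other levels are mixers.

There are $r+1$ ladder levels, so $N=|V|=O(w^{2r+2})$, with a constant that does not depend on $w$. Since $D=(w-2k)/(2k)$ grows linearly in $w$, we can fix $w>6k$ with $N+1\leq D^{2r+3}$. Every budget used by $\varphi$ is then less than $(N+1)^c\leq D^\tau$.

We claim that every subformula of depth $d$ is $(d+1)M$-blind. This holds for atomic formulas. For $d\geq1$, the immediate subformulas are $dM$-blind, and the next $M$ levels are $4k$ mixers followed by a ladder. Boolean connectives preserve blindness. Lemma~\ref{lem:count} handles quantifiers and counting, Lemma~\ref{lem:closure} handles symmetric closure, and Lemma~\ref{lem:recursion} handles limited recursion.

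Hence $\varphi$ is $H$-blind, and $G^0=G(f^0)$ and $G^1=G(f^1)$ are as required.
\end{proof}

\section{Self-Joins and Constraint Satisfaction}\label{sec:applications}

A \emph{path query} is a Boolean query $\{R_1(\underline{x_1},x_2),\dots,R_n(\underline{x_n},x_{n+1})\}$ with distinct variables, where primary keys are underlined and relation names may repeat. We identify it with the word $R_1\cdots R_n$. Every join in a path query matches a non-key column with a primary key. Without self-joins, such joins always admit a rewriting in $\ssdmin$~\cite{KW19}.

Koutris, Ouyang, and Wijsen~\cite{KOW21} introduced the following condition, in which $R$ is a relation name and $u,v,w$ are words:
\begin{quote}
$(\mathcal{C}_1)$\quad whenever $q=uRvRw$, the word $q$ is a prefix of $uRvRvRw$.
\end{quote}
They proved that $q$ has a consistent first-order rewriting if it satisfies $\mathcal{C}_1$, and that $\cqa{q}$ is $\cNL$-hard otherwise. Their reduction is an interpretation, so Theorem~\ref{the:main} yields the following form of Theorem~\ref{the:pathintro}.

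\begin{theorem}\label{the:path}
For every path query $q$, the following are equivalent:
\begin{enumerate}
\item $q$ satisfies $\mathcal{C}_1$;
\item $q$ has a consistent first-order rewriting;
\item $q$ has a consistent rewriting in $\ssd$;
\item $q$ has a consistent rewriting in $\LREC$.
\end{enumerate}
\end{theorem}

The same obstacle appears without self-joins if we allow a negated atom or a second key. Both settings are known to encode bipartite matching~\cite{KW18,KW20}.

\begin{corollary}\label{cor:matching}
Neither of the following has a consistent rewriting in $\LREC$:
\begin{enumerate}
\item $\exists x\exists y\,(R(\underline{x},y)\land\neg S(\underline{y},x))$, under the underlined primary keys;
\item $\exists x\exists y\,(R(x,y)\land S(y))$, where each of the two columns of $R$ is a key.
\end{enumerate}
\end{corollary}

Consistent query answering is closely related to constraint satisfaction~\cite{Fon13}, where symmetric Datalog originated. For a finite relational structure $B$, the problem $\CSP(B)$ asks whether a given structure has a homomorphism to $B$. A \emph{Hagemann--Mitschke chain} of $B$ is a sequence of ternary polymorphisms $p_1,\dots,p_n$ satisfying $p_1(x,y,y)=x$, $p_i(x,x,y)=p_{i+1}(x,y,y)$, and $p_n(x,x,y)=y$. Larose and Tesson~\cite{LT09} showed that such a chain is necessary for definability in symmetric Datalog. It remains necessary when negation, counting, and limited recursion are added.

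\begin{corollary}\label{cor:csp}
Let $B$ be a finite relational structure that has all singletons as unary relations. If $\CSP(B)$ is definable in $\LREC$, then $B$ has a Hagemann--Mitschke chain. If, in addition, the complement of $\CSP(B)$ is definable in linear Datalog, then this complement is definable in symmetric Datalog.
\end{corollary}

\section{Conclusion}

On unordered structures, no nesting of undirected reachability, negation, counting, and limited recursion expresses directed reachability. For invariant switching networks, the gap has the order of magnitude given by Savitch's algorithm. For consistent query answering, we determined exactly which path queries can be rewritten in $\ssd$.

These results do not separate $\cL$ from $\cNL$, and they do not apply to $\ssdmin$. They also leave open the case of Choiceless Logarithmic Space~\cite{GS19}, since our proofs need a fixed bound on the number of vertices in a state. Another open problem is to characterize the conjunctive queries with self-joins, beyond path queries, that have a consistent rewriting in $\ssd$.

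\begin{thebibliography}{99}
\small
\bibitem{AD17} M.~Anderson and A.~Dawar. On symmetric circuits and fixed-point logics. \emph{Theory Comput. Syst.}, 60(3), 2017.
\bibitem{ABC99} M.~Arenas, L.~Bertossi, and J.~Chomicki. Consistent query answers in inconsistent databases. In \emph{PODS}, 1999.
\bibitem{BGS99} A.~Blass, Y.~Gurevich, and S.~Shelah. Choiceless polynomial time. \emph{Ann. Pure Appl. Logic}, 100, 1999.
\bibitem{CFI92} J.-Y.~Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12(4), 1992.
\bibitem{DS22} A.~Dawar and F.~Ferreira Santos. Separating LREC from LFP. In \emph{LICS}, 2022.
\bibitem{DM96} J.~D.~Dixon and B.~Mortimer. \emph{Permutation Groups}. Springer, 1996.
\bibitem{ELT07} L.~Egri, B.~Larose, and P.~Tesson. Symmetric Datalog and constraint satisfaction problems in logspace. In \emph{LICS}, 2007.
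\bibitem{ELT08} L.~Egri, B.~Larose, and P.~Tesson. Directed st-connectivity is not expressible in symmetric Datalog. In \emph{ICALP}, 2008.
\bibitem{FPSS23} D.~Figueira, A.~Padmanabha, L.~Segoufin, and C.~Sirangelo. A simple algorithm for consistent query answering under primary keys. In \emph{ICDT}, 2023. arXiv:2301.08482.
\bibitem{Fon13} G.~Fontaine. Why is it hard to obtain a dichotomy for consistent query answering? In \emph{LICS}, 2013.
\bibitem{GM95} E.~Gr\"adel and G.~McColm. On the power of deterministic transitive closures. \emph{Inf. Comput.}, 119(1), 1995.
\bibitem{GM96} E.~Gr\"adel and G.~McColm. Hierarchies in transitive closure logic, stratified Datalog and infinitary logic. \emph{Ann. Pure Appl. Logic}, 77(2), 1996.
\bibitem{GS19} E.~Gr\"adel and S.~Schalth\"ofer. Choiceless logarithmic space. In \emph{MFCS}, 2019.
\bibitem{GGHL13} M.~Grohe, B.~Gru{\ss}ien, A.~Hernich, and B.~Laubner. L-recursion and a new logic for logarithmic space. \emph{Log. Methods Comput. Sci.}, 9(1), 2013. arXiv:1212.6567.
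\bibitem{HR23} W.~He and B.~Rossman. Symmetric formulas for products of permutations. In \emph{ITCS}, 2023.
\bibitem{HM88} D.~Hobby and R.~McKenzie. \emph{The Structure of Finite Algebras}. AMS, 1988.
\bibitem{Imm87} N.~Immerman. Languages that capture complexity classes. \emph{SIAM J. Comput.}, 16(4), 1987.
\bibitem{Kaz18} A.~Kazda. $n$-permutability and linear Datalog implies symmetric Datalog. \emph{Log. Methods Comput. Sci.}, 14(2), 2018. arXiv:1508.05766.
\bibitem{KOW21} P.~Koutris, X.~Ouyang, and J.~Wijsen. Consistent query answering for primary keys on path queries. In \emph{PODS}, 2021. arXiv:2309.15270.
\bibitem{KOW24} P.~Koutris, X.~Ouyang, and J.~Wijsen. Consistent query answering for primary keys on rooted tree queries. In \emph{PODS}, 2024. arXiv:2310.19642.
\bibitem{KW17} P.~Koutris and J.~Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. \emph{ACM Trans. Database Syst.}, 42(2), 2017.
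\bibitem{KW18} P.~Koutris and J.~Wijsen. Consistent query answering for primary keys and conjunctive queries with negated atoms. In \emph{PODS}, 2018.
\bibitem{KW19} P.~Koutris and J.~Wijsen. Consistent query answering for primary keys in logspace. In \emph{ICDT}, 2019. arXiv:1810.03386.
\bibitem{KW20} P.~Koutris and J.~Wijsen. First-order rewritability in consistent query answering with respect to multiple keys. In \emph{PODS}, 2020.
\bibitem{LT09} B.~Larose and P.~Tesson. Universal algebra and hardness results for constraint satisfaction problems. \emph{Theor. Comput. Sci.}, 410(18), 2009.
\bibitem{Pot17} A.~Potechin. Bounds on monotone switching networks for directed connectivity. \emph{J. ACM}, 64(4), 2017.
\bibitem{Rei08} O.~Reingold. Undirected connectivity in log-space. \emph{J. ACM}, 55(4), 2008.
\bibitem{Sav70} W.~J.~Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. Syst. Sci.}, 4(2), 1970.
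\bibitem{Val09} M.~Valeriote. A subalgebra intersection property for congruence distributive varieties. \emph{Canad. J. Math.}, 61(2), 2009.
\end{thebibliography}

\appendix

\section{Overview of Notation}

\begin{center}
\begin{tabular}{|c|l|}\hline
Notation & Meaning\\\hline\hline
$\beta^0,\beta^1$ & the two patterns of a frame (Definition~\ref{def:frame})\\
$G(f)$ & the graph of the filling $f$\\
$\F_h$ & the fillings in which all places of level $h$ are standard\\
$f^0,f^1$ & the two fillings in which the root is standard\\
$f_\beta$ & the filling in which the children of a fixed place have the values $\beta$\\
$\Gamma(\beta)$ & the graph of a slot system under the pattern $\beta$\\
$\gamma_0$, $\gamma_i$ & the ladder with straight rails, and with a crossing after layer $i$\\
$X(A,\ell)$ & the value of the recursion~(\ref{eq:rec}) at class $A$ with budget $\ell$\\\hline
\end{tabular}
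\end{center}

\section{Proofs of Section~\ref{sec:mixers}}\label{app:mixers}

\begin{proof}[Proof of Lemma~\ref{lem:slot}]
Call band~$3$, its slots, and its kinds \emph{middle}. Both patterns of the mixer have the following properties.
\begin{description}
\item[(M1)] For each bit, the middle slots with that bit form a connected $3$-regular bipartite graph on $V_2\cup V_3$.
\item[(M2)] Each vertex of $V_2$ lies on slots of both bits in band~$2$. The same holds for $V_3$ and band~$4$.
\item[(M3)] Given at most two vertices of $V_2$ and at most two of $V_3$, each of the bands $2,3,4$ has slots of both bits that avoid these vertices.
\end{description}
The last property follows from the first two.

For a middle kind $\kappa$, let $I(\kappa)$ be the set of all $i\in\{2,3\}$ such that, in both $\Gamma(\beta^0)$ and $\Gamma(\beta^1)$, nodes $[\kappa,d]$ and $[\kappa,d']$ are connected whenever $d$ and $d'$ have the same endpoint in $V_i$. If $I(\kappa)=\{2,3\}$, then by (M1) all nodes of kind $\kappa$ are connected, in each of the two graphs.

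Fix $b\in\{0,1\}$. For every middle slot $e$ and every $I\subseteq\{2,3\}$, choose a middle slot $e^I$ with $\beta^{1-b}(e^I)=\beta^b(e)$. If $I=\{i\}$, choose it with the same endpoint in $V_i$ as $e$, which is possible by (M1). Map the nodes of $\Gamma(\beta^b)$ to nodes of $\Gamma(\beta^{1-b})$ by sending $[\kappa,e]$ to $[\kappa,e^{I(\kappa)}]$ if $\kappa$ is middle, and to itself otherwise. By construction:
\begin{quote}
$(*)$\quad If $i\in I(\kappa)$, then the image of $[\kappa,e]$ is connected to every node $[\kappa,d]$ of $\Gamma(\beta^{1-b})$ such that $d$ has the same endpoint in $V_i$ as $e$.
\end{quote}
Free nodes are fixed, so it suffices to show that adjacent nodes $[\kappa,e]$ and $[\kappa',e']$ have connected images. This is clear if neither kind is middle. Assume that $\kappa$ is middle.

\myparagraph{Case that $e=e'$}
The two kinds have the same band and bit. By the adjacency rule, $[\kappa,d]$ and $[\kappa',d]$ are adjacent for every middle slot $d$ with that bit, in both graphs. Hence $I(\kappa)=I(\kappa')$. The images lie on the same slot and are adjacent.

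\myparagraph{Case that $e$ and $e'$ have exactly one common endpoint}
Let this endpoint be $v\in V_i$. In either graph, consider nodes $[\kappa,d]$ and $[\kappa,d']$ whose slots share a vertex $v_1\in V_i$. There is a node $[\kappa',d'']$ such that $d''$ contains $v_1$ and differs from $d$ and $d'$: use (M1) if $\kappa'$ is middle, and (M2) otherwise. By the adjacency rule, this node is adjacent to both. Thus $i\in I(\kappa)$. If $\kappa'$ is middle, then likewise $i\in I(\kappa')$.

In $\Gamma(\beta^{1-b})$, choose nodes of kinds $\kappa$ and $\kappa'$ on distinct slots through $v$, using $e'$ for the second if $\kappa'$ is not middle. These nodes are adjacent. By $(*)$, they are connected to the respective images.

\myparagraph{Case that $e$ and $e'$ have no common endpoint}
This includes $e'=\emptyset$. In either graph, consider nodes $[\kappa,d]$ and $[\kappa,d']$ whose slots share a vertex. There is a node $[\kappa',d'']$ with $d''$ disjoint from $d$ and $d'$: use (M3) if the band of $\kappa'$ is $2$, $3$, or $4$, and take $d''=e'$ otherwise. This node is adjacent to both. Thus $I(\kappa)=\{2,3\}$.

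Let $[\kappa',e'']$ be the image of $[\kappa',e']$. By (M3), $\Gamma(\beta^{1-b})$ has a node $[\kappa,d]$ with $d$ disjoint from $e''$. This node is adjacent to $[\kappa',e'']$ and connected to the image of $[\kappa,e]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
We may assume that $R$ is symmetric. Its closure is clearly invariant under symmetries. We prove the following statement by induction on $j\in\{0,\dots,k\}$. The lemma is the case where $j=k$ and $\Omega$ is the set of all states.
\begin{quote}
Let $p$ be a place of level $h+j$ with no parameter inside it. Let $\Omega$ be a set of states, each with at most $j$ pebbles inside $p$, that is closed under the symmetries at $p$ and at its descendants. Let $f,f'\in\F_h$ agree outside $p$, and let $p$ be standard in both. Then two states of $\Omega$ with no pebble inside $p$ are joined by an $R$-path within $\Omega$ under $f$ if and only if they are so joined under $f'$.
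\end{quote}
For $j=0$, the restrictions of $R$ to $\Omega$ are equal, because $R$ is $h$-blind.

Let $j\geq1$. Call a state of $\Omega$ \emph{free} if it has no pebble inside $p$, \emph{focused on} a child $e$ if it has $j$ pebbles inside $e$, and \emph{diffuse} if it is neither free nor focused. Let $\Delta$ be the set of diffuse states. For non-diffuse states $a,a'$ and any pattern $\beta$, write $a\approx_\beta a'$ if they are joined under $f_\beta$ by an $R$-path within $\Delta\cup\{a,a'\}$. By cutting a path at its non-diffuse states, we see that two free states are joined within $\Omega$ exactly if they are joined by a sequence of $\approx_\beta$-steps.

We claim that $a\approx_\beta a'$ depends only on the bits of the children on which $a$ and $a'$ are focused. Let $e$ be any other child. Neither $a$ nor $a'$ has a pebble inside $e$, and every diffuse state has at most $j-1$ pebbles inside $e$. The set $\Delta\cup\{a,a'\}$ is closed under the symmetries at $e$ and its descendants. By the induction hypothesis for $e$ and this set, changing the bit of $e$ does not affect $a\approx_\beta a'$. This proves the claim.

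A focused state has no pebble on a vertex owned by $p$. It is therefore determined by its child $e$ and a \emph{description}, which records the non-vertex part of the state, the pebbles that are not inside $p$, and the positions of the other pebbles relative to $e$. A symmetry at $p$ moves $e$ and preserves the description. So if a description occurs in $\Omega$ with one slot, it occurs with all slots of that band.

Take as kinds the free states, and the triples (description, band, bit) whose description occurs in that band. For each $\beta$, the non-diffuse states are then exactly the nodes of $\Gamma(\beta)$. We check that $\approx_\beta$ is given by an adjacency rule. Let $[\kappa,e],[\kappa',e']$ be nodes for $\beta$, and let $[\kappa,d],[\kappa',d']$ be nodes for $\beta'$. Suppose that $e,e'$ have common endpoints in the same inner layers as $d,d'$. Some symmetry $\pi$ at $p$ maps $e$ to $d$ and $e'$ to $d'$. It preserves $\Delta$ and fixes the free states and the parameters. Hence
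\[
[\kappa,e]\approx_\beta[\kappa',e']
\iff[\kappa,d]\approx_{\pi\beta}[\kappa',d']
\iff[\kappa,d]\approx_{\beta'}[\kappa',d'].
\]
The second equivalence follows from the claim, since $\pi\beta$ and $\beta'$ agree on $d$ and $d'$. We have obtained a slot system. As $f,f'\in\{f_{\beta^0},f_{\beta^1}\}$, Lemma~\ref{lem:slot} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:network}]
Let $H=\lfloor\log_{64}n\rfloor$ and $k=H-2\geq1$. Suppose that an invariant network for reachability has fewer than $\binom nk$ nodes.

We first obtain a group action on the nodes. Let $K$ be the group of node permutations that fix the distinguished nodes and preserve all labeled edges. Identify the nodes in each orbit of $K$. This does not change the accepted graphs, since a path in the quotient lifts edge by edge with the same labels. A node permutation associated with $\sigma\in\mathrm{Sym}([n])$ normalizes $K$ and is unique up to $K$. So we may assume that $\mathrm{Sym}([n])$ acts on the network.

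We use the following consequence of~\cite[Theorem~5.2B]{DM96}. If $n>8$ and $1\leq k\leq n/4$, then for each subgroup of $\mathrm{Sym}([n])$ of index less than $\binom nk$, there is a set of fewer than $k$ points such that the subgroup contains all even permutations fixing these points. Choose a node $o$ in every orbit. Applying the result to its stabilizer, choose a tuple $\vec x_o$ of fewer than $k$ distinct points such that every even permutation fixing $\vec x_o$ fixes $o$. For the distinguished nodes, take the empty tuple. The node $\sigma o$ is then determined by the triple $(o,\operatorname{sgn}\sigma,\sigma\vec x_o)$.

Take a tower of $H$ mixers. It has at most $n/2$ owned vertices. Identify $[n]$ with two copies of these vertices and a remainder. Let $\widehat G(f)$ be the graph $G(f)$ on $s$, $t$, and the first copy, with all other vertices isolated. A symmetry $\pi$ of the tower acts on both copies simultaneously, and so induces an \emph{even} permutation $\widehat\pi$ of $[n]$.

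Encode each triple $(o,\varepsilon,\vec y)$ by a state with $k-1$ pebbles. An entry of $\vec y$ in one of the copies becomes a pebble on the corresponding tower vertex, and unused pebbles are put on $s$. The non-vertex part records $o$, $\varepsilon$, the copy of each such entry, and the entries in the remainder. If the state $a$ denotes the node $\nu$, then $\pi a$ denotes $\widehat\pi\nu$, because $\widehat\pi$ is even.

Let $R(a,b)$ state that $a$ and $b$ denote equal nodes, or nodes joined by an edge whose label is true in $\widehat G(f)$. The presence of an edge with a given label is independent of $f$, and is invariant when a symmetry is applied to the states and the label together. The only labels whose truth depends on $f$ are $E(u,v)$ and $\neg E(u,v)$ with $u,v\in V$. Thus $R$ arises from a $1$-blind relation by quantifying over $u$ and $v$, and is $3$-blind by Lemma~\ref{lem:count}.

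By Lemma~\ref{lem:closure}, the closure of $R$ is $H$-blind, since $3+(k-1)=H$. The distinguished nodes are denoted by states with no pebble inside the root. So the network gives the same answer on $\widehat G(f^0)$ and $\widehat G(f^1)$, a contradiction.
\end{proof}

\section{Proofs of Section~\ref{sec:ladders}}\label{app:ladders}

\begin{proof}[Proof of Lemma~\ref{lem:recursion}]
Let $h=g+4k$. A \emph{ladder vertex} is a vertex owned by a place of level $h+1$. A state \emph{pins} a ladder vertex $v$ if one of its pebbles equals $v$, or lies inside a child of the owner of $v$ that has $v$ as a terminal. Let $\pin(a)$ be the set of ladder vertices pinned by $a$. This set has at most $2k$ elements and does not depend on the filling. Moreover, $\pin(\pi a)=\pi\,\pin(a)$ for every symmetry $\pi$. The \emph{support} of a class $A$ is
\[
\supp(A)=\bigcap_{a\in A}\pin(a).
\]

\myparagraph{Step 1: The recursion graph is blind}
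By Lemma~\ref{lem:closure}, the relation $\sim$ is $(g+k)$-blind. By Lemma~\ref{lem:count}, the following are $(g+2k)$-blind: the size of $[a]$, the set $\lab([a])$, the relation $v\in\supp([a])$, and the relation
\[
T(b,Y):\quad\text{some state }c\sim b\text{ has }\pin(c)\subseteq Y.
\]
Here $Y$ is a set of at most $2k$ ladder vertices, listed as a tuple and padded with $s$. The edge relation $[a]\to[b]$ quantifies over two states, so it is $(g+3k)$-blind. Consequently, the in-degree
\[
\indeg([b])=\sum_{a\,:\,[a]\to[b]}\frac1{|[a]|}
\]
and the relation
\[
U(b,v):\quad\text{some state $a$ has }[a]\to[b]\text{ and }v\in\supp([a])
\]
are $(g+4k)$-blind. So all these functions are $h$-blind.

Invariance of $X$ under symmetries is clear. Fix a place $p$ of level $h+1$, parameters that are not inside $p$, and a filling in $\F_{h+1}$ outside $p$. From now on, layers and rail vertices are those of $p$, and ``under $\beta$'' means in the filling $f_\beta$. We must show that $X([a],\ell)$ is the same under $\gamma_0$ and $\gamma_1$ whenever $a$ has no pebble inside $p$.

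We will use an \emph{exchange property}. Let $v,v'$ lie in the same inner layer, let $b$ pin neither, and let $\pi$ be the symmetry that transposes them. Then, under every pattern $\beta$,
\begin{equation}\label{eq:exchange}
T(b,Y)\iff T(b,\pi Y)\qquad\text{and}\qquad U(b,v)\iff U(b,v').
\end{equation}
Indeed, $\pi$ fixes $b$, so each left side under $\beta$ is equivalent to the right side under $\pi\beta$. The patterns $\beta$ and $\pi\beta$ differ only on children with terminal $v$ or $v'$. No pebble of $b$ and no ladder vertex is inside these children. Blindness now gives~(\ref{eq:exchange}).

\myparagraph{Step 2: Forgetting is expensive}
Let $\sigma(A)$ be the set of vertices in $\supp(A)$ that are owned by $p$. Under every pattern,
\begin{equation}\label{eq:expensive}
A\to B\ \text{ and }\ \sigma(A)\not\subseteq\sigma(B)\quad\Longrightarrow\quad\indeg(B)\geq D.
\end{equation}
To see this, let $v\in\sigma(A)\setminus\sigma(B)$, and choose $b\in B$ that does not pin $v$. Then $U(b,v)$ holds. By~(\ref{eq:exchange}), $U(b,v')$ holds for at least $w-2k$ vertices $v'$. Each predecessor of $B$ has at most $2k$ of them in its support, which proves~(\ref{eq:expensive}).

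\myparagraph{Step 3: Clear representatives}
Let $J\subseteq\{1,\dots,m\}$ be an interval, and let $Z_J$ be the set of rail vertices in the layers indexed by $J$. A state is \emph{$J$-clear} if it pins no vertex of $Z_J$. A class is $J$-clear if its support is disjoint from $Z_J$.

Under every pattern, a class is $J$-clear if and only if it contains a $J$-clear state. One direction is immediate. For the other, choose $c$ in the class such that $|\pin(c)\cap Z_J|$ is minimal, and suppose that $v\in\pin(c)\cap Z_J$. Since $v$ is not in the support, some $b\sim c$ does not pin $v$. Since $w>4k+2$, the layer of $v$ has a vertex $v'$ outside $Z_J\cup\pin(b)\cup\pin(c)$. We have $T(b,\pin(c))$. By~(\ref{eq:exchange}), some state in the class pins only vertices of $(\pin(c)\setminus\{v\})\cup\{v'\}$. This contradicts the choice of $c$.

Now let $i,i+1\in J$. The patterns $\gamma_0$ and $\gamma_i$ differ only on slots with both endpoints in $Z_J$. By Step~1, they agree on equivalence and edges between $J$-clear states, and on the supports, labels, and in-degrees of the classes of these states. Matching classes that share a $J$-clear state therefore gives a bijection
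\[
\Phi_{J,i}\colon\ \{J\text{-clear classes under }\gamma_0\}\longrightarrow\{J\text{-clear classes under }\gamma_i\}.
\]
It preserves supports, labels, in-degrees, edges, and non-edges. The in-degrees are those of the full recursion graphs.

\myparagraph{Step 4: Moving the crossing}
Let $\lambda(\ell)$ be the least integer $n\geq0$ with $\ell<D^n$. For a class $A$ under $\gamma_0$, define
\[
\mu(A,\ell)=(2k+1)\lambda(\ell)+2k-|\sigma(A)|.
\]
Suppose that $\ell>0$ and $A\to B$, and let $\ell_B=\lfloor(\ell-1)/\indeg(B)\rfloor$. Then
\begin{equation}\label{eq:potential}
\mu(B,\ell_B)\leq\mu(A,\ell),\quad\text{with strict inequality if }\sigma(B)\neq\sigma(A).
\end{equation}
This is immediate if $\sigma(A)\subseteq\sigma(B)$. Otherwise $\lambda(\ell_B)<\lambda(\ell)$ by~(\ref{eq:expensive}), which outweighs any change in the size of the support.

We prove the following by induction on $\ell$.
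\begin{quote}
If $A$ is $J$-clear under $\gamma_0$, $|J|\geq2(2k+1)^{\mu(A,\ell)}$, and $i,i+1\in J$, then $X(A,\ell)$ under $\gamma_0$ equals $X(\Phi_{J,i}A,\ell)$ under $\gamma_i$.
\end{quote}
For $\ell=0$, both values are false. Let $\ell>0$, so that $\mu(A,\ell)\geq1$. Choose a $J$-clear state $a\in A$, and write $A'=\Phi_{J,i}A$. The classes $A$ and $A'$ have the same label. By~(\ref{eq:rec}), it suffices to find a bijection between their successors that preserves in-degrees and the values $X(B,\ell_B)$.

Choose disjoint subintervals $J_0,\dots,J_{2k}$ of $J$, each of size at least $2(2k+1)^{\mu(A,\ell)-1}$. A support has at most $2k$ vertices, so every class is $J_j$-clear for some $j$. Define the \emph{index} of a class to be $\star$ if it is $J$-clear, and otherwise the least $j$ for which it is $J_j$-clear. The index depends only on the layers in which the support has rail vertices. We match the successors of each index separately.

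For index $\star$, use $\Phi_{J,i}$. By~(\ref{eq:potential}) and $\ell_B<\ell$, the induction hypothesis applies with the same interval $J$.

For index $j$, choose $i'$ with $i',i'+1\in J_j$. Let $\pi$ be the symmetry that exchanges the two rail vertices in each of the layers $\min(i,i')+1,\dots,\max(i,i')$. Then $\pi\gamma_{i'}=\gamma_i$. All these layers are indexed by $J$, so $\pi$ fixes $a$. We use the map $B\mapsto\pi\,\Phi_{J_j,i'}B$, which has two stages.
\begin{itemize}
\item Since $a$ is $J_j$-clear, $\Phi_{J_j,i'}$ maps the successors of $[a]$ of index $j$ under $\gamma_0$ bijectively to those under $\gamma_{i'}$, and preserves in-degrees. Such a successor $B$ is not $J$-clear, so $\sigma(B)\neq\sigma(A)$. By~(\ref{eq:potential}), $\mu(B,\ell_B)\leq\mu(A,\ell)-1$. The induction hypothesis for $J_j$ shows that $X(B,\ell_B)$ is preserved.
\item The symmetry $\pi$ is an isomorphism from the labeled recursion graph under $\gamma_{i'}$ to that under $\gamma_i$. It preserves indices and maps $[a]$ to $A'$.
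\end{itemize}
This gives the required bijection and completes the induction.

Finally, let $a$ have no pebble inside $p$, and let $\ell<D^\tau$. Then $a$ is $J$-clear for $J=\{1,\dots,m\}$, and $\mu([a],\ell)<(2k+1)(\tau+1)$. By the assumption on $m$, the statement just proved applies with $i=1$.
\end{proof}

\section{Proofs of Section~\ref{sec:applications}}

Each proof below gives an interpretation that reduces reachability on acyclic graphs to the complement of the problem at hand. An $\LREC$ definition of that problem would thus contradict Theorem~\ref{the:main}.

\begin{proof}[Proof of Theorem~\ref{the:path}]
The implication $1\Rightarrow2$ is proved in~\cite{KOW21}, and $2\Rightarrow3\Rightarrow4$ are inclusions between languages. For $4\Rightarrow1$, we recall the reduction of~\cite{KOW21}, to make clear that it needs no order.

Suppose that $q=uRvRw$ is not a prefix of $uRvRvRw$. Given an acyclic graph $(V,E,s,t)$, take new constants $s',t'$. View a fact $S(\underline{x},y)$ as an edge from $x$ to $y$ labeled $S$. Build a database from the following paths, all of whose other constants are fresh:
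\begin{itemize}
\item for each $x\in V\cup\{s'\}$, a path labeled $u$ that ends in $x$;
\item for each $(x,y)\in E\cup\{(s',s),(t,t')\}$, a path labeled $Rv$ from $x$ to $y$; and
\item for each $x\in V$, an \emph{exit} path labeled $Rw$ that starts in $x$.
\end{itemize}
This is an interpretation with $d=2$. A repair chooses, at each $x\in V$, the first fact of one outgoing path, and keeps all facts whose key is not in $V$.

Suppose that $t$ is not reachable from $s$. In any repair, follow the chosen paths from $s'$. By acyclicity, we arrive at a vertex that chooses its exit. The $u$-path into the preceding vertex, the last $Rv$-path, and the exit together satisfy $q$.

Suppose that there is a path from $s$ to $t$. Choose its edges and $(t,t')$, and choose exits at all other vertices. The label of every walk in this repair is a factor of $uRw$, of $vRw$, or of $u(Rv)^j$ for some $j$. The first two words are shorter than $q$. If $q$ were a factor of $u(Rv)^j$, then its suffix $RvRw$ would lie within $(Rv)^j$, and so would have period $|Rv|$. Then $Rw$ would be a prefix of $RvRw$, and $q$ a prefix of $uRvRvRw$, contrary to our assumption. So this repair falsifies $q$.
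\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matching}]
We may assume that $s$ has an outgoing edge, since this is a first-order condition that is necessary for reachability. Form the bipartite graph with left vertices $x_L$ for $x\neq t$ and right vertices $y_R$ for $y\neq s$, in which $x_L$ and $y_R$ are adjacent if $(x,y)\in E$ or $x=y$. It has no isolated left vertex. It has a perfect matching exactly if $t$ is reachable from $s$: follow the matching from $s_L$ in one direction, and match $x_L$ with $x_R$ for all $x$ off the path in the other.

For the first query, insert $R(\underline{x_L},y_R)$ and $S(\underline{y_R},x_L)$ for each edge. A repair falsifies the query exactly if each left vertex chooses a neighbor that chooses it in return. Such a repair exists if and only if there is a perfect matching.

For the second query, let $R$ contain all edges. For each left vertex $x_L$, add $R(x_L,\hat x)$ and $S(\hat x)$ with a fresh constant $\hat x$. The repairs of $R$ are its maximal matchings. A maximal matching that avoids the added facts must cover all left vertices. So again a falsifying repair exists if and only if the original bipartite graph has a perfect matching.
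\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:csp}]
The polymorphism algebra of $B$ is idempotent. We use the following known fact: a finite idempotent algebra without a Hagemann--Mitschke chain of terms has a subalgebra with a two-element quotient whose operations preserve the order $0<1$. This follows from~\cite[Theorem~9.14]{HM88}, \cite[Proposition~3.1]{Val09}, and Szendrei's classification of strictly simple idempotent algebras; see~\cite{LT09}.

Suppose that $B$ has no such chain, and let $B_0,B_1$ be the two classes of this quotient. The relation
\[
O=(B_0\times B_0)\cup(B_0\times B_1)\cup(B_1\times B_1)
\]
is preserved by all polymorphisms, and is therefore definable in $B$ by a conjunctive query. Since $O$ is not contained in the equality relation, equality atoms can be eliminated from this query without identifying its two free variables.

Given a graph, replace each edge $(x,y)$ by a copy of this query with fresh existential variables. Use singleton relations to map $s$ into $B_1$ and $t$ into $B_0$. This is an interpretation. Any homomorphism to $B$ maps all vertices reachable from $s$ into $B_1$. Conversely, if $t$ is not reachable, we obtain a homomorphism by mapping the reachable vertices to the image of $s$ and the others to the image of $t$, and extending over each copy. Hence $\CSP(B)$ is not definable in $\LREC$.

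The second assertion follows from Kazda's theorem~\cite[Theorem~2.7]{Kaz18}: if $B$ has a Hagemann--Mitschke chain and the complement of $\CSP(B)$ is definable in linear Datalog, then this complement is definable in symmetric Datalog.
\end{proof}

\end{document}
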